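\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark*}{Remark}
\setlist[enumerate]{label=(\alph*)}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pen}{\mathcal{P}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bAL}{\hat\beta_{\mathrm{AL}}}
\newcommand{\bLS}{\hat\beta_{\mathrm{LS}}}
\newcommand{\bLSj}{\hat\beta_{\mathrm{LS},j}}

\begin{document}

\title{How Small Can Fixed-Shape Confidence Regions Be When the Adaptive Lasso Is Tuned at Different Rates?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
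We study confidence regions that are translates of a non-random set by the componentwise tuned adaptive Lasso estimator, in a Gaussian linear model of fixed dimension $p$ with non-degenerate design. When some tuning parameters are much smaller than others, the benchmark set of \citet{AS23} has volume zero and no longer tells how large such a region must be. We determine the minimal volume over all Borel sets, for every tuning vector and every linear function of the parameter. The bounds hold in finite samples and match up to a constant for a fixed level $1-\alpha$, and up to a power of $\log(1/\alpha)$ as $\alpha\to0$. The answer is given by bottleneck paths in the correlation graph of the least-squares estimator. If the largest tuning parameter $\lambda^*$ diverges and the inverse of the limiting Gram matrix has no zero entry, the minimal volume is of order $n^{-p/2}\prod_j\max\{1,\min(\lambda_j,\sqrt{\lambda^*})\}$. If, moreover, exactly $k\geq1$ convergent or divergent tuning sequences are $o(\sqrt{\lambda^*})$ without tending to zero, its large-sample dependence on the level is of exact order $\alpha^{-1}\log^{2k-2}(1/\alpha)$. For a fixed Gram matrix and polynomial tuning, the dependence is $\alpha^{-\kappa+o(1)}$ with an explicit $\kappa$, whose possible values are $0$ and the fractions $m/h$ with $1\leq h\leq m\leq p-1$.
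\end{abstract}

\section{Introduction}

The Lasso of \citet{T96} estimates and selects regression coefficients by solving a single convex problem. In the adaptive version of \citet{Z06}, each coefficient is penalized in inverse proportion to a preliminary estimate, which makes consistent model selection possible for general designs. It is natural to give each coefficient a tuning parameter $\lambda_j$ of its own, for instance to protect regressors of primary interest while pruning a list of controls.

Consistent selection comes at a cost for inference. \citet{P09} proves that honest confidence sets containing a sparse estimator have diameter of larger order than $n^{-1/2}$. For orthogonal regressors, \citet{PS09,PS10} derive the distribution of the adaptive Lasso and the shortest intervals around it. The closest work to ours is \citet{AS23}, who treat general low-dimensional designs and componentwise tuning with $\lambda^*=\max_j\lambda_j\to\infty$. They find a compact set $\M$ whose open supersets, scaled by $(\lambda^*/n)^{1/2}$, give regions with minimal coverage tending to one, while shrunken copies of $\M$ give minimal coverage tending to zero. When all $\lambda_j$ are of the same order, they also show that the volume of their regions is asymptotically unaffected by the level. \citet{RS26} carry the construction over to cointegrating regressions with a single tuning parameter. For the non-adaptive Lasso with componentwise tuning, \citet{ES18} compute the minimal coverage of a large class of shapes.

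The single scaling factor $(\lambda^*/n)^{1/2}$ cannot resolve components with $\lambda_j=o(\sqrt{\lambda^*})$. As soon as there is such a component, $\M$ lies in a proper subspace. The regions of \citet{AS23} can then be reduced in volume by any constant factor, and their results do not say where the improvement ends. To our knowledge, the order of the minimal volume has not been determined in this situation, even for two correlated regressors.

\smallskip

In this paper, we find that order for Gaussian errors and fixed $p$, among all regions obtained by adding a non-random Borel set to the estimator. We attach a scale $s_j$ to each component through a max-min recursion and show that the minimal volume at a fixed level is the least-squares volume multiplied by $\prod_j\max(1,s_j)$, up to constants. The constant in the lower bound depends only on $p$ and the level. The one in the upper bound also depends on how far the design is from singularity. There is no condition on the tuning parameters, and subvectors and linear combinations are covered as well.

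The mechanism is the following. On its own, a large penalty $\lambda_j$ causes a bias of order $\sqrt{\lambda_j}$ standard errors. But component $j$ can also take over bias from a correlated component, up to order $\lambda_j$, and pass it on to further components. When the $t$-statistic $t_j$ happens to be close to zero, this capacity grows by the factor $1/|t_j|$. The reciprocal of a normal variable has heavy tails, so that high confidence can become expensive. We determine the exact order of this cost when all least-squares coefficients are asymptotically correlated, and its exact exponent for polynomial tuning and any fixed Gram matrix. The minimal volume can grow like $\alpha^{-(p-1)}$ although every component is tuned consistently. In particular, the insensitivity of the volume to the level does not extend to tuning at different rates.

\smallskip

Section~\ref{sec:setting} contains the framework. In Section~\ref{sec:LS}, we introduce the scales and relate them to the distance between the adaptive Lasso and the least-squares estimator. The main theorem is given in Section~\ref{sec:volume}, and Section~\ref{sec:level} studies the dependence on the level. Section~\ref{sec:summary} concludes. All proofs are in Appendix~\ref{sec:proofs}.

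\section{Setting and notation}\label{sec:setting}

Let $y=X\beta+\varepsilon$ with a non-stochastic matrix $X\in\R^{n\times p}$ of rank $p$ and $\varepsilon\sim N(0,\sigma^2I_n)$, where $\sigma>0$ is fixed and known. Write $\bLS$ for the least-squares (LS) estimator. For non-random $\lambda_1,\dots,\lambda_p\geq0$, the adaptive Lasso estimator $\bAL$ is the unique minimizer of
$$
b\mapsto\|y-Xb\|^2+2\sum_{j=1}^p\lambda_j\frac{|b_j|}{|\bLSj|}.
$$
We discard the null event that some $\bLSj$ vanishes. For $A\in\R^{q\times p}$ of rank $q$ and $0<\alpha<1$, the quantity of interest is
$$
V_\alpha(A)=\inf\Big\{\mu_q(K):K\subseteq\R^q\text{ Borel},\ \inf_{\beta\in\R^p}\P_\beta\big(A\beta\in A\bAL+K\big)\geq1-\alpha\Big\},
$$
where $\mu_q$ is Lebesgue measure. The set $K$ may depend on $X$, $\sigma$ and the tuning parameters, and it need not be convex, connected or bounded. We put $V_\alpha=V_\alpha(I_p)$.

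Write $\sigma^2(X'X)^{-1}=DRD$, where $D$ is the diagonal matrix of the standard errors and $R=(\rho_{ij})$ is the correlation matrix of $\bLS$. Let $\ell_j=\lambda_j/\sigma^2$, $\ell^*=\lambda^*/\sigma^2$ and $\Pen=\{j:\lambda_j>0\}$. We use the standardized quantities
$$
\theta=D^{-1}\beta,\qquad t=D^{-1}\bLS=\theta+Z,\qquad w=(DR)^{-1}(\bLS-\bAL),
$$
where $Z\sim N(0,R)$. With $N=R^{-1}Z$, the standardized estimation error is
\begin{equation}\label{eq:Delta}
\Delta=(DR)^{-1}(\beta-\bAL)=\sigma^{-2}DX'X(\beta-\bAL)=w-N.
\end{equation}

In asymptotic statements, $p$ is fixed and $X'X/n\to C$ with $C$ positive definite. The dependence on $n$ is suppressed. As in \citet{AS23}, we set $\psi_j=\lim\sqrt{\lambda^*}/\lambda_j\in[0,\infty]$. Wherever $\psi_j$ or $\lim\lambda_j\in[0,\infty]$ appear, these limits are assumed to exist, which can be arranged by passing to a subsequence. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to positive constants, valid for all large $n$, and $a\vee b=\max(a,b)$.

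\section{Distance to the LS estimator}\label{sec:LS}

All statements in this section are deterministic. We begin with the optimality conditions. The second inequality in part (a) is Lemma~1 of \citet{AS23}, and part (b) is a finite-sample form of an idea in the proof of their Proposition~8.

\begin{lemma}[Optimality conditions]\label{lem:KKT}
\leavevmode
\begin{enumerate}
\item For all $j$, we have $|w_j|\leq\ell_j/|t_j|$ and $w_j(Rw)_j\leq\ell_j$. The first inequality is an equality if the $j$-th component of $\bAL$ is non-zero.
\item If $v\in\R^p$ satisfies $t_jv_j=\ell_j$ and $v_j(Rv)_j\leq\ell_j$ for all $j$, then $w=v$.
\end{enumerate}
\end{lemma}

To exploit both inequalities at once, we define for $x\in[1,\infty)^p$ the \emph{scales} $s(x)\in[0,\infty)^p$ by
\begin{equation}\label{eq:scales}
s_j(x)=\min\Big\{x_j\ell_j,\ \sqrt{\ell_j}\vee\max_{i\neq j}|\rho_{ij}|\,s_i(x)\Big\},\qquad j=1,\dots,p,
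\end{equation}
and abbreviate $s=s(1,\dots,1)$. Here $\sqrt{\ell_j}$ is the bias generated by component $j$, the term $|\rho_{ij}|s_i(x)$ is the bias arriving from component $i$, and $x_j\ell_j$ is the capacity of component $j$ when $|t_j|=1/x_j$.

Let $G$ be the graph on $\Pen$ that joins $i\neq j$ whenever $\rho_{ij}\neq0$. A \emph{path to $j$} is a sequence $i_0,\dots,i_m=j$, $m\geq0$, of distinct vertices of $G$ in which consecutive ones are joined.

\begin{lemma}[Properties of the scales]\label{lem:scales}
The system \eqref{eq:scales} has a unique solution, with the following properties.
\begin{enumerate}
\item $s(x)$ is componentwise non-decreasing in $x$, and $s(cx)\leq c\,s(x)$ for $c\geq1$.
\item $\min(\ell_j,\sqrt{\ell_j})\leq s_j(x)\leq\min(x_j\ell_j,\sqrt{\ell^*})$.
\item Let $\rho_0$ be the smallest modulus of a non-zero entry of $R$. For $j\in\Pen$, we have $\rho_0^{p-1}\tilde s_j(x)\leq s_j(x)\leq\tilde s_j(x)$, where
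$$
\tilde s_j(x)=\max_{\text{paths to }j}\ \min\big\{\sqrt{\ell_{i_0}},\,x_{i_0}\ell_{i_0},\dots,x_{i_m}\ell_{i_m}\big\}.
$$
\end{enumerate}
\end{lemma}

Part (c) identifies $s_j(x)$ with the value of a bottleneck path problem. The next two propositions show that the scales describe $w$ from both sides.

\begin{proposition}[Outer box]\label{prop:outer}
Let $\hat x_j=1\vee|t_j|^{-1}$ and $c_R=p^{1+p/2}/\det R$. Then $|w_j|\leq c_R\,s_j(\hat x)$ for all $j$.
\end{proposition}

\begin{proposition}[Inner box]\label{prop:inner}
Let $x\in[1,\infty)^p$ and $0<\eta\leq1/2$. There are signs $\iota_j\in\{-1,1\}$ and numbers $r_j$ with
$$
(4p)^{-2p^3}\eta\,s_j(x)\leq r_j\leq\eta\,s_j(x)
$$
such that every $v$ in the box $B=\{v\in\R^p:r_j/2\leq\iota_jv_j\leq r_j\text{ for all }j\}$ satisfies
$$
v_j(Rv)_j\leq\ell_j/2\qquad\text{and}\qquad|(Rv)_j|\geq\tfrac14\max_i|\rho_{ji}|r_i\qquad\text{for all }j.
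$$
\end{proposition}

By Lemma~\ref{lem:KKT}(b), every point of $B$ is a value of $w$, attained at an explicit $t$. This gives access to the distribution of $\bAL$ on a part of the sample space that is large enough for a sharp lower bound.

\section{Confidence regions -- minimal volume}\label{sec:volume}

Let $\Gamma=ADR$, which is the covariance matrix between $A\bLS$ and $t$, and let $\Gamma_J$ consist of the columns of $\Gamma$ with index in $J$. Call $x\in[1,\infty)^p$ \emph{admissible} if $\prod_jx_j\leq1/\alpha$, and define
$$
W_\alpha(A)=\sup_{x\text{ admissible}}\ \max_{|J|=q}\ |\det\Gamma_J|\prod_{j\in J}\big(1\vee s_j(x)\big).
$$
Admissibility expresses that the event $\{|t_j|\leq1/x_j\text{ for all }j\}$ can have probability of order $\alpha$ or more, so that a valid region cannot ignore it.

\begin{theorem}[Minimal volume]\label{thm:main}
Let $0<\alpha\leq\alpha_0<1$. For every $X$ of rank $p$, every $A$ of rank $q$ and all tuning parameters,
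$$
\underline c\;W_\alpha(A)\ \leq\ V_\alpha(A)\ \leq\ \overline c\,\log^{p(q+1)}(3/\alpha)\;W_\alpha(A).
$$
The constant $\underline c>0$ depends only on $p$ and $\alpha_0$. The constant $\overline c$ depends only on $p$ and a positive lower bound for $\det R$.
\end{theorem}

Some logarithmic factor is unavoidable: without penalization, $V_\alpha/W_\alpha(I_p)$ is of order $\log^{p/2}(1/\alpha)$ as $\alpha\to0$. For a fixed level, the theorem gives exact rates.

\begin{corollary}[Exact rates]\label{cor:rates}
Fix $\alpha\in(0,1)$.
\begin{enumerate}
\item For arbitrary tuning sequences and fixed $a\in\R^p\setminus\{0\}$,
$$
V_\alpha\asymp n^{-p/2}\prod_{j=1}^p(1\vee s_j),\qquad V_\alpha(a')\asymp n^{-1/2}\Big(1+\max_j\big|\operatorname{Corr}(a'\bLS,\bLSj)\big|\,s_j\Big).
$$
\item If $\lambda^*\to\infty$ and $C^{-1}$ has no zero entry, then
$$
V_\alpha\asymp v_n:=n^{-p/2}\prod_{j=1}^p\max\big\{1,\min(\lambda_j,\sqrt{\lambda^*})\big\}.
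$$
\end{enumerate}
\end{corollary}

A region built from a bounded open superset of $\M$, as in Theorem~9 of \citet{AS23}, has volume of order $(\lambda^*/n)^{p/2}$. In the situation of part (b), it can therefore be reduced by a factor of order
$$
\prod_{j:\,\psi_j=\infty}\frac{\sqrt{\lambda^*}}{1\vee\lambda_j},
$$
and by no more. Its volume is of optimal order if and only if all $\psi_j$ are finite.

The orthogonal case gives a misleading picture here. Take $p=2$, $\lambda_1=n^{0.4}$ and $\lambda_2=n^{0.1}$. Relative to the LS ellipse, the minimal volume is of order $n^{0.25}$ for orthogonal regressors and of order $n^{0.3}$ for any non-zero limiting correlation, while the regions based on $\M$ give $n^{0.4}$. Part (a) also covers correlations that tend to zero, through $s_2=\min\{\ell_2,\sqrt{\ell_2}\vee|\rho_{12}|\sqrt{\ell_1}\}$ for large $n$.

\begin{remark*}
At a fixed level, the rates are attained by the parallelepiped of all $\beta$ for which \eqref{eq:Delta} satisfies
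$$
|\Delta_j|\leq 2p\,c_R\,s_j/\alpha+\sqrt{2p/(\alpha\det R)},\qquad j=1,\dots,p,
$$
and by its linear images. Validity follows from Proposition~\ref{prop:outer}, Lemma~\ref{lem:scales}(a), the bound $\P_\beta(|t_j|<\alpha/(2p))\leq0.4\,\alpha/p$ and Chebyshev's inequality for $N_j$. By the central limit theorem and P\'olya's theorem, this region remains asymptotically valid, uniformly in $\beta$, for the non-Gaussian errors allowed in \citet{AS23}.
\end{remark*}

\section{Confidence regions -- dependence on the level}\label{sec:level}

If $\lambda^*\to\infty$, all $\psi_j$ are finite and $C^{-1}$ has no zero entry, Corollary~\ref{cor:rates} shows that a constant multiple of the minimal volume already buys asymptotic coverage one. This changes when some $\psi_j$ is infinite, as can be seen in a single direction.

\begin{proposition}[Reciprocal normal coverage]\label{prop:recip}
Suppose that $C^{-1}$ has no zero entry, and that $\lambda_j\to\infty$ and $\psi_j=\infty$ for some $j$. Then, for every $h>0$,
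$$
\lim_{n\to\infty}\ \inf_{\beta\in\R^p}\P_\beta\big(|\Delta_j|\leq h\ell_j\big)=2\Phi(-1/h),
$$
where $\Phi$ is the standard normal distribution function.
\end{proposition}

The event in the proposition defines an interval for $(X'X\beta)_j$, which corresponds to a direction in which $\M$ has width zero. At the correct scale, every limiting coverage in $(0,1)$ occurs. Level $95\%$ requires $h\approx16$, and level $99\%$ requires $h\approx80$. A reciprocal normal variable also appears in Theorem~7 of \citet{AS23} when $0<\psi_j<\infty$, but there its effect is confined to the compact set $\M$. The next theorem shows that no choice of shape avoids the heavy tail.

\begin{theorem}[Exact order in the level]\label{thm:generic}
Suppose that $\lambda^*\to\infty$, that $C^{-1}$ has no zero entry, and that the number $k$ of indices $j$ with $\psi_j=\infty$ and $\lim\lambda_j>0$ is at least one. Then there are constants $0<\underline c\leq\overline c<\infty$ such that for all $0<\alpha\leq1/2$,
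$$
\underline c\,\frac{\log^{2k-2}(3/\alpha)}{\alpha}\leq\liminf_{n\to\infty}\frac{V_\alpha}{v_n}\leq\limsup_{n\to\infty}\frac{V_\alpha}{v_n}\leq\overline c\,\frac{\log^{2k-2}(3/\alpha)}{\alpha}.
$$
\end{theorem}

A constant positive tuning parameter counts towards $k$. Hence one conservatively tuned component next to a consistently tuned one already makes the volume grow like $1/\alpha$. For $k\geq2$, the region that attains the bound in our proof is a hyperbolic cross in these $k$ directions.

\smallskip

When $C^{-1}$ has zero entries, several components may receive their bias through a common bottleneck, and the cost can be much higher. Let $X'X/n=C$ for all $n\geq p$, so that $G$ does not depend on $n$. Let $\lambda_j=n^{\gamma_j}$ with $0\leq\gamma_j<1$ for $j$ in a fixed non-empty set $\Pen$, and $\lambda_j=0$ otherwise. For $j\in\Pen$, put
$$
\zeta_j=\max_{\text{paths to }j}\min\{\gamma_{i_0}/2,\gamma_{i_1},\dots,\gamma_{i_m}\},
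$$
so that $s_j\asymp n^{\zeta_j}$. For $I\subseteq\Pen$, let $F(I)$ be the set of all $j\in\Pen$ for which there is a path to $j$ with
\begin{equation}\label{eq:witness}
\gamma_{i_0}/2>\zeta_j,\qquad\gamma_{i_l}\geq\zeta_j\text{ for all }l,\qquad i_l\in I\text{ whenever }\gamma_{i_l}=\zeta_j.
\end{equation}
These are the components whose scale grows when the $t$-statistics in $I$ are close to zero. Define
$$
\kappa=\max_{\varnothing\neq I\subseteq\Pen}\frac{|F(I)|}{|I|}.
$$

\begin{theorem}[Exponent of the level]\label{thm:exponent}
\leavevmode
\begin{enumerate}
\item In the setting just described, there are constants $0<\underline c\leq\overline c<\infty$ such that for all $0<\alpha\leq1/2$,
$$
\underline c\,\alpha^{-\kappa}\leq\liminf_{n\to\infty}\frac{V_\alpha}{V_{1/2}}\leq\limsup_{n\to\infty}\frac{V_\alpha}{V_{1/2}}\leq\overline c\,\alpha^{-\kappa}\log^{p(p+1)}(3/\alpha).
$$
\item The possible values of $\kappa$ in dimension $p$ are exactly $0$ and the fractions $m/h$ with integers $1\leq h\leq m\leq p-1$. Each value occurs for a tuning under which model selection is consistent.
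\item For arbitrary $X$ of rank $p$, arbitrary tuning parameters and $0<\alpha\leq1/2$, we have
$$
V_\alpha\leq\overline c\,\alpha^{-(p-1)}\log^{p(p+1)}(3/\alpha)\,V_{1/2},
$$
where $\overline c$ depends only on $p$ and a positive lower bound for $\det R$.
\end{enumerate}
\end{theorem}

The extreme exponent $p-1$ is reached in a simple example. Let $C^{-1}$ be tridiagonal with non-zero entries next to the diagonal, as is the case for $C_{ij}=2^{-|i-j|}$, and let
$$
(\lambda_1,\dots,\lambda_p)=(n^{0.4},n^{0.1},n^{0.2},\dots,n^{0.2}).
$$
The second component holds back the bias of the first. If $\beta_2$ is near zero, then $|t_2|\leq\alpha$ with probability of order $\alpha$, and on this event the scales of all components $2,\dots,p$ grow together by a factor of order at least $1/\alpha$.

\section{Summary and conclusions}\label{sec:summary}

For Gaussian errors and fixed dimension, we have determined the order of the smallest confidence region of non-random shape around the componentwise tuned adaptive Lasso. When the LS coefficients are all asymptotically correlated, a direction in which the set $\M$ collapses requires a width of order $n^{-1/2}(1\vee\lambda_j)$. In general, the widths solve a bottleneck path problem. A light penalty on one regressor next to a heavy penalty on a correlated one can make the volume polynomial in $1/\alpha$, with an exponent of up to $p-1$.

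We have not optimized the dependence of the constants on $p$, and outside the setting of Theorem~\ref{thm:generic} we leave the exact power of $\log(1/\alpha)$ open. The lower bounds do not apply to regions whose shape depends on the response, a class that includes the LS ellipsoid.

\appendix
\section{Appendix -- Proofs}\label{sec:proofs}

Subscripts that are index sets denote subvectors and submatrices. By the inequalities of Hadamard and Fischer,
\begin{equation}\label{eq:minors}
\det R\leq\det R_{JJ}\leq1\qquad\text{for all }J\subseteq\{1,\dots,p\},
\end{equation}
where an empty determinant equals one. In particular, $\operatorname{Var}(N_j)=(R^{-1})_{jj}\leq1/\det R$.

\subsection{Proofs for Section~\ref{sec:LS}}

\begin{proof}[Proof of Lemma~\ref{lem:KKT}]
The vector $b=D^{-1}\bAL=t-Rw$ minimizes the strictly convex function
$$
(t-b)'R^{-1}(t-b)+2\sum_j\ell_j|b_j|/|t_j|.
$$
It is therefore characterized by the conditions $|w_j|\leq\ell_j/|t_j|$ for all $j$, and $w_j=\sgn(b_j)\ell_j/|t_j|$ whenever $b_j\neq0$. These give $b_jw_j\geq0$ and hence $w_j(Rw)_j=w_jt_j-w_jb_j\leq\ell_j$, which proves (a). For (b), put $b=t-Rv$. Then $|v_j|=\ell_j/|t_j|$ and $b_jv_j=\ell_j-v_j(Rv)_j\geq0$, so that $v$ satisfies the characterizing conditions.
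\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scales}]
The right-hand side of \eqref{eq:scales} defines a monotone map $\Psi_x$ of $[0,\infty)^p$ into itself. It is a contraction in the maximum norm because $|\rho_{ij}|<1$ for $i\neq j$. So there is a unique fixed point, and iteration shows that $\Psi_x(u)\leq u$ implies $s(x)\leq u$. Part (a) follows from $\Psi_x(s(x'))\leq s(x')$ for $x\leq x'$ and from $\Psi_{cx}(cs(x))\leq cs(x)$. The constant vector with entries $\sqrt{\ell^*}$ also satisfies $\Psi_x(u)\leq u$. The other bounds in (b) are immediate from \eqref{eq:scales}.

Along a path, we have $s_{i_0}(x)\geq\min(x_{i_0}\ell_{i_0},\sqrt{\ell_{i_0}})$ and $s_{i_l}(x)\geq\min(x_{i_l}\ell_{i_l},\rho_0s_{i_{l-1}}(x))$, which gives the lower bound in (c). For the upper bound, note that
\begin{equation}\label{eq:parent}
s_j(x)>\sqrt{\ell_j}\quad\Longrightarrow\quad s_j(x)\leq|\rho_{ij}|s_i(x)<s_i(x)\ \text{ for some }i\neq j.
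\end{equation}
Starting at $j$ and applying \eqref{eq:parent} as long as possible, we move along edges of $G$ with strictly increasing scales and stop at some $i_0$ with $s_{i_0}(x)\leq\sqrt{\ell_{i_0}}$. Every visited vertex $i$ satisfies $s_j(x)\leq s_i(x)\leq x_i\ell_i$. Hence $s_j(x)\leq\tilde s_j(x)$.
\end{proof}

In the next proof, one-sided constraints are absorbed into a non-negative diagonal matrix. This device is familiar from the theory of matrices with positive principal minors \citep{FP62}.

\begin{proof}[Proof of Proposition~\ref{prop:outer}]
Write $\hat s=s(\hat x)$ and $I=\{j:|w_j|>\hat s_j\}$. As $c_R\geq1$, only $j\in I$ need to be considered. For these, Lemma~\ref{lem:KKT} gives $\hat s_j<|w_j|\leq\hat x_j\ell_j$. So the minimum in \eqref{eq:scales} is attained by its second argument, and
\begin{equation}\label{eq:unsat}
\hat s_j\geq\sqrt{\ell_j}>0,\qquad\hat s_j\geq|\rho_{ji}|\hat s_i\quad\text{for all }i\text{ and all }j\in I.
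\end{equation}
Moreover, $\sgn(w_j)(Rw)_j\leq\ell_j/|w_j|\leq\hat s_j$ for $j\in I$. With $d_j=0\vee(-(Rw)_j/w_j)$, this implies $|(Rw)_j+d_jw_j|\leq\hat s_j$. Each of the at most $p-1$ terms $\rho_{ji}w_i$ with $i\notin I$ is bounded in modulus by $\hat s_j$, by \eqref{eq:unsat}. Therefore
$$
\big|\big((R_{II}+\diag(d))w_I\big)_j\big|\leq p\,\hat s_j,\qquad j\in I.
$$
Let $u=(w_j/\hat s_j)_{j\in I}$ and
$$
Q=\diag\big((1+d_j)\hat s_j\big)^{-1}\big(R_{II}+\diag(d)\big)\diag(\hat s_I).
$$
Then $\|Qu\|_\infty\leq p$, and all entries of $Q$ lie in $[-1,1]$ by \eqref{eq:unsat}. By \eqref{eq:minors},
$$
\det Q=\frac{\sum_{J\subseteq I}\det R_{JJ}\prod_{j\in I\setminus J}d_j}{\prod_{j\in I}(1+d_j)}\geq\det R.
$$
Cramer's rule and Hadamard's inequality now yield $\|u\|_\infty\leq p\cdot p^{p/2}/\det R$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:inner}]
For $j\notin\Pen$, we have $s_j(x)=0$ and take $r_j=0$ and $\iota_j=1$. Relabel so that $\Pen=\{1,\dots,p'\}$ and $s_1(x)\geq\dots\geq s_{p'}(x)>0$. Put $L=4p$ and $\eta_0=\eta$. For $j=1,\dots,p'$ in turn, choose $\eta_j\in[L^{-2p^2}\eta_{j-1},\eta_{j-1})$ such that $r_j=\eta_js_j(x)$ satisfies
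$$
\frac{|\rho_{lj}|r_j}{|\rho_{li}|r_i}\notin(1/L,L)\qquad\text{for all }i<j\text{ and }l\leq p\text{ with }\rho_{li}\rho_{lj}\neq0.
$$
This is possible because fewer than $p^2$ intervals of length $2\log L$ are excluded for $\log\eta_j$, while its range has length $2p^2\log L$. The $r_j$ obey the asserted bounds, and $r_1>\dots>r_{p'}$.

Fix a row $j\leq p$ and let $m_j=\max_i|\rho_{ji}|r_i$. If $m_j=0$, then $j\notin\Pen$ and both claims are trivial. Otherwise the maximum is attained at a unique index $i(j)$. For $v\in B$, the term $\rho_{j,i(j)}v_{i(j)}$ has modulus in $[m_j/2,m_j]$, and the moduli of the other terms of $(Rv)_j$ add up to at most $(p-1)m_j/L\leq m_j/4$. Whatever the signs are, we thus have
$$
m_j/4\leq|(Rv)_j|\leq5m_j/4,\qquad\sgn((Rv)_j)=\iota_{i(j)}\sgn(\rho_{j,i(j)}).
$$

It remains to choose the signs so that $v_j(Rv)_j\leq\ell_j/2$ for $j\in\Pen$. We do so in increasing order of $j$. Since $\rho_{jj}=1$ and the $r_i$ decrease, $i(j)\leq j$. If $i(j)<j$, set $\iota_j=-\iota_{i(j)}\sgn(\rho_{j,i(j)})$, which makes $v_j(Rv)_j$ negative. If $i(j)=j$, set $\iota_j=1$. In this case $s_j(x)\leq\sqrt{\ell_j}$. Indeed, otherwise \eqref{eq:parent} provides an $i<j$ with $|\rho_{ji}|r_i\geq\eta_is_j(x)>r_j$, contradicting $i(j)=j$. Consequently, $v_j(Rv)_j\leq5r_j^2/4\leq\ell_j/2$.
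\end{proof}

\subsection{Proofs for Section~\ref{sec:volume}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:Delta}, the region $A\bAL+K$ covers $A\beta$ if and only if $\Gamma\Delta\in K$.

\smallskip

\emph{Lower bound.} We average the coverage probability over a prior. Let $\delta=(1-\alpha_0)/4$. Choose $M>0$ with $2p\,\Phi(-M)\leq\delta$, and then $\eta\in(0,1/2]$ with $(1+2M\eta)^p\leq1+\delta$. Fix a set $K$ with minimal coverage at least $1-\alpha$, an admissible $x$, and a set $J$ of size $q$ with $\det\Gamma_J\neq0$. Take $r_j$ and $\iota_j$ from Proposition~\ref{prop:inner}. For $j\in\Pen$, put $g_j=\ell_j/r_j$ and note that $g_j\geq1/(\eta x_j)$, because $s_j(x)\leq x_j\ell_j$.

Let $\theta$ be independent of $Z$ and have independent components, with $\iota_j\theta_j$ uniform on $[g_j-M,2g_j+M]$ for $j\in\Pen$ and $\theta_j=0$ otherwise. Condition on a value of $Z$ with $\|Z\|_\infty\leq M$. The event that $\iota_jt_j\in[g_j,2g_j]$ for all $j\in\Pen$ then has probability $\omega=\prod_{j\in\Pen}g_j/(g_j+2M)$. Given also this event, the $\iota_jt_j$ are independent and uniform on $[g_j,2g_j]$. Furthermore, the vector $(\ell_j/t_j)_j$ lies in $B$, so that it equals $w$ by Lemma~\ref{lem:KKT}(b).

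Now let $v_j=\iota_jr_j/U_j$, where $U_1,\dots,U_p$ are uniform on $[1,2]$ and independent of each other and of $Z$. The preceding paragraph shows that
$$
\alpha\geq\P(\Gamma\Delta\notin K)\geq\omega\,\P\big(\|Z\|_\infty\leq M,\ \Gamma(v-N)\notin K\big)\geq\omega\big(1-\delta-\P(\Gamma(v-N)\in K)\big).
$$
Every product of some of the $x_j$ is at most $1/\alpha$. Expanding the product below therefore gives
$$
1/\omega\leq\prod_{j=1}^p(1+2M\eta x_j)\leq1+\big((1+2M\eta)^p-1\big)/\alpha\leq1+\delta/\alpha.
$$
Together, the two displays imply
\begin{equation}\label{eq:mass}
\P(\Gamma(v-N)\in K)\geq1-\alpha-2\delta\geq(1-\alpha_0)/2.
\end{equation}

Next we bound the density of $\Gamma(v-N)$. Let $J_1=\{j\in J:r_j>1\}$ and $J_0=J\setminus J_1$, and condition on all $v_j$ with $j\notin J_1$ and all $N_j$ with $j\notin J_0$. This fixes the components of $v-N$ outside $J$. For $j\in J_1$, the density of $v_j$ is at most $4/r_j$. Since $N$ has precision matrix $R$, the conditional covariance matrix of $N_{J_0}$ is $(R_{J_0J_0})^{-1}$, and its conditional density is at most one by \eqref{eq:minors}. Hence the density of $\Gamma(v-N)$ is at most $4^q/(|\det\Gamma_J|\prod_{j\in J}(1\vee r_j))$. By \eqref{eq:mass},
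$$
\mu_q(K)\geq\frac{1-\alpha_0}{2\cdot4^q}\,|\det\Gamma_J|\prod_{j\in J}(1\vee r_j).
$$
The lower bound follows from $1\vee r_j\geq(4p)^{-2p^3}\eta\,(1\vee s_j(x))$.

\smallskip

\emph{Upper bound.} Let $L=\log(3/\alpha)>1$, and let $c$ denote varying constants that depend only on $p$ and the lower bound for $\det R$. For an integer $m\geq0$, let $\mathcal N_m$ be the set of $\nu\in\{0,1,\dots\}^p$ with $\sum_j\nu_j=m$, so that $|\mathcal N_m|\leq(m+1)^{p-1}$. Put $\hat\nu_j=\lceil\log_2\hat x_j\rceil$.

If $\sum_j\hat\nu_j\geq m$, then $\hat\nu\geq\nu$ for some $\nu\in\mathcal N_m$, and this forces $|t_j|<2^{1-\nu_j}$ whenever $\nu_j\geq1$. By \eqref{eq:minors}, the density of any subvector $t_I$ is at most $(2\pi)^{-|I|/2}(\det R)^{-1/2}$. Thus, for all $\beta$,
$$
\P_\beta\Big(\sum_j\hat\nu_j\geq m\Big)\leq2^p(\det R)^{-1/2}(m+1)^{p-1}2^{-m}.
$$
Let $m$ be the smallest non-negative integer for which the right-hand side is at most $\alpha/2$. Then $m+1\leq cL$, and $\tau=\alpha2^m$ satisfies $1\leq\tau\leq cL^{p-1}$, where the last inequality uses minimality. With $M=(2\log(4p/\alpha)/\det R)^{1/2}$, we also have $\P(\|N\|_\infty>M)\leq\alpha/2$.

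Outside these two events, $\hat x\leq2^\nu=(2^{\nu_j})_j$ for some $\nu\in\mathcal N_m$. By Proposition~\ref{prop:outer}, $\Delta$ then lies in the box
$$
B_\nu=\{z:|z_j|\leq c_Rs_j(2^\nu)+M\text{ for all }j\}.
$$
So $K=\bigcup_{\nu\in\mathcal N_m}\Gamma B_\nu$ has minimal coverage at least $1-\alpha$.

For $\nu\in\mathcal N_m$, let $x_j=1\vee(2^{\nu_j}/\tau)$. This vector is admissible, since either all its entries equal one or their product is at most $2^m/\tau=1/\alpha$. By Lemma~\ref{lem:scales}(a), $s(2^\nu)\leq\tau s(x)$, so that the half-widths $h_j$ of $B_\nu$ are at most $cL^p(1\vee s_j(x))$. The formula for the volume of a zonotope \citep{S74} states that
$$
\mu_q(\Gamma B_\nu)=2^q\sum_{|J|=q}|\det\Gamma_J|\prod_{j\in J}h_j,
$$
which is at most $cL^{pq}W_\alpha(A)$. Summing over the at most $cL^{p-1}$ elements of $\mathcal N_m$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
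The matrix $R$ converges to the correlation matrix associated with $C^{-1}$, and $\det(DR)\asymp n^{-p/2}$. By Lemma~\ref{lem:scales}(a), $s\leq s(x)\leq s/\alpha$ for admissible $x$. This gives the first claim in (a). For $A=a'$, we have $\Gamma=\operatorname{Var}(a'\bLS)^{1/2}\varrho'$ with $\varrho_j=\operatorname{Corr}(a'\bLS,\bLSj)$. Since $\varrho'R^{-1}\varrho=1$, we get $\max_j|\varrho_j|\asymp1$, and the second claim follows.

For (b), let $\ell_i=\ell^*\geq1$. Lemma~\ref{lem:scales}(b) gives $s_i=\sqrt{\ell^*}$, and together with \eqref{eq:scales},
\begin{equation}\label{eq:generic}
\min(\ell_j,|\rho_{ij}|\sqrt{\ell^*})\leq s_j\leq\min(\ell_j,\sqrt{\ell^*})\qquad\text{for all }j.
\end{equation}
The claim follows because all $|\rho_{ij}|$ are eventually bounded away from zero.
\end{proof}

\subsection{Proofs for Section~\ref{sec:level}}

\begin{proof}[Proof of Proposition~\ref{prop:recip}]
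We have $|\Delta_j|/\ell_j\leq1/|t_j|+|N_j|/\ell_j$. The last term does not depend on $\beta$ and is $o_p(1)$, and $\P_\beta(|t_j|\geq z)\geq2\Phi(-z)$ for all $\beta$ and $z>0$. So the lower limit of the minimal coverage is at least $2\Phi(-1/h)$.

Conversely, let $i$ be an index with $\ell_i=\ell^*$, which eventually differs from $j$. Take $\theta_i=2\sqrt{\ell^*}$, $\theta_j=0$, and all other components of $\theta$ equal to $\ell^*$. By Lemma~\ref{lem:KKT}(a), $|w_i|\leq\ell^*/|t_i|=(1/2+o_p(1))\sqrt{\ell^*}$, and all other components of $w$ are $o_p(\sqrt{\ell^*})$. With $b=t-Rw$, it follows that $b_i\neq0$ with probability tending to one, and then $|w_i|=\ell^*/|t_i|$. Hence $b_j=-\rho_{ij}w_i+o_p(\sqrt{\ell^*})$ is also non-zero with probability tending to one, and then $|w_j|=\ell_j/|Z_j|$. Along this sequence, $|\Delta_j|/\ell_j=1/|Z_j|+o_p(1)$, so the coverage tends to $2\Phi(-1/h)$.
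\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
In this proof, implied constants do not depend on $n$, $\beta$, $\alpha$ or the parameter $T\geq1$, but how large $n$ has to be may depend on $\alpha$ and $T$. Partition the indices into
$$
S=\{j:\psi_j<\infty\},\qquad H=\{j:\psi_j=\infty,\ \lim\lambda_j>0\},\qquad U=\{j:\lim\lambda_j=0\}.
$$
Let $\bar s_j=1\vee\min(\ell_j,\sqrt{\ell^*})$. For large $n$, we have $\bar s_j\asymp\sqrt{\ell^*}$ on $S$, $\ell_j\leq\bar s_j\lesssim\ell_j$ on $H$, and $\bar s_j=1$ on $U$. Put $\xi_j=\Delta_j/\bar s_j$. The linear map that takes $\xi$ to $\beta-\bAL$ has determinant of order $v_n$. So it suffices to bound the minimal volume of a set that contains $\xi$ with probability at least $1-\alpha$ for every $\beta$. We call such a set valid. We use the following elementary estimates, obtained by taking logarithms of the coordinates:
\begin{align}
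\mu_m\{z\in[-1,1]^m:\textstyle\prod_j|z_j|\leq1/T\}&\lesssim T^{-1}\log^{m-1}(3T),\qquad 1\leq m\leq k,\label{eq:v1}\\
\mu_k\{z\in\R^k:\textstyle\prod_j(1\vee|z_j|)\leq T\}&\lesssim T\log^{k-1}(3T),\label{eq:v2}\\
\mu_k\{z\in[2,\infty)^k:\textstyle\prod_jz_j\leq T\}&\gtrsim T\log^{k-1}(3T),\qquad T\geq2^{k+1}.\label{eq:v3}
\end{align}

\emph{Upper bound.} Consider
$$
K_T=\Big\{z:\ |z_j|\leq c_1\text{ for }j\in S,\quad\prod_{j\in H}(1\vee|z_j|)\prod_{j\in U}(1\vee|z_j|)^2\leq T\Big\}.
$$
Applying \eqref{eq:v2} for fixed $z_U$ and integrating over $z_U$ gives $\mu_p(K_T)\lesssim T\log^{k-1}(3T)$. For a large constant $c_1$, Proposition~\ref{prop:outer} and Lemmas~\ref{lem:KKT}(a) and~\ref{lem:scales}(b) show that $|\xi_j|\leq c_1$ on $S$ and $|w_j|\leq1$ on $U$ with probability tending to one, uniformly in $\beta$. On this event, the product in the definition of $K_T$, evaluated at $\xi$, is at most $(1+\|N\|_\infty)^{2p}\prod_{j\in H}\hat x_j$.

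For an integer $m\geq1$, consider the event $m\leq1+\|N\|_\infty<m+1$. On it, the density of $Z$ is bounded by a constant multiple of $e^{-cm^2}\prod_je^{-cz_j^2}$ for some $c>0$. Under the finite measure with density $\prod_je^{-cz_j^2}$, the set $\{\prod_{j\in H}\hat x_j>T'\}$ has mass $\lesssim\log^{k-1}(3T)/T'$ for all $\theta$ and all $0<T'\leq T$. This is trivial for $T'<1$. For $T'\geq1$, split according to the non-empty set of $j\in H$ with $|t_j|<1$ and use \eqref{eq:v1}. Taking $T'=T/(m+1)^{2p}$ and summing over $m$, we obtain
$$
\limsup_{n\to\infty}\ \sup_\beta\P_\beta(\xi\notin K_T)\lesssim T^{-1}\log^{k-1}(3T).
$$
For $T=c_2\alpha^{-1}\log^{k-1}(3/\alpha)$ with a large constant $c_2$, the left-hand side is at most $\alpha/2$. So $K_T$ is eventually valid, and its volume is $\lesssim\alpha^{-1}\log^{2k-2}(3/\alpha)$.

\smallskip

\emph{Lower bound.} Apply Proposition~\ref{prop:inner} with $\eta=1/2$ and $x=(1,\dots,1)$ to the tuning vector in which the entries outside $S$ are replaced by zero. For large $n$, its largest entry is still $\ell^*$. By \eqref{eq:generic}, $r_j\asymp\sqrt{\ell^*}$ for $j\in S$, and hence $g_j=\ell_j/r_j\gtrsim1$. For every $j\leq p$, we have $|(Rv)_j|\gtrsim\sqrt{\ell^*}$ on the box $B$, so that $(Rv)_j$ has constant sign there. For $j\notin S$, redefine $\iota_j$ to be the opposite of this sign.

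Fix $T\geq2^{k+1}$. Draw the components of $\theta$ independently of each other and of $Z$, with $\iota_j\theta_j$ uniform on $[g_j-1,2g_j+1]$ for $j\in S$ and uniform on $[-3,3]$ otherwise. Let $E$ be the event that $\|N\|_\infty\leq1/p$, which implies $\|Z\|_\infty\leq1$, and that
$$
\iota_jt_j\in[g_j,2g_j]\text{ on }S,\qquad\iota_jt_j\in\Big[\frac{\ell_j}{2T\bar s_j},\frac{\ell_j}{\bar s_j}\Big]\text{ on }H,\qquad\iota_jt_j\in[1,2]\text{ on }U.
$$
On $E$, put $v_j=\ell_j/t_j$. Setting the components of $v$ outside $S$ to zero gives a point of $B$. These components are at most $2T\bar s_j=o(\sqrt{\ell^*})$ in modulus, so they change every $(Rv)_j$ only by a factor $1+o(1)$, uniformly on $E$. For large $n$, we thus have $v_j(Rv)_j\leq\ell_j$ on $S$ and $v_j(Rv)_j\leq0$ outside $S$. By Lemma~\ref{lem:KKT}(b), $w=v$ on $E$.

Given $N$ with $\|N\|_\infty\leq1/p$, the $\iota_jt_j$ are independent and uniform on intervals containing those in the last display. The density of $N$ is bounded below on that cube. On the product set describing $E$, the joint density of $(N,t_U,v_{S\cup H})$ is therefore
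$$
\gtrsim\prod_{j\in S}\frac1{\bar s_j}\prod_{j\in H}\frac{\bar s_j}{v_j^2}.
$$
Let $Y$ be the set of all $z\in\R^p$ with
$$
0.6r_j\leq\iota_j\bar s_jz_j\leq0.9r_j\text{ on }S,\qquad\iota_jz_j\geq2\text{ on }H,\qquad\prod_{j\in H}|z_j|\leq T,\qquad|z_j|\leq\frac1{2p}\text{ on }U.
$$
By \eqref{eq:v3}, $\mu_p(Y)\gtrsim T\log^{k-1}(3T)$. Take $z\in Y$ and any values of $N_{S\cup H}$ and $t_U$ allowed by $E$. The equation $\xi=z$ is solved by $v_j=\bar s_jz_j+N_j$ on $S\cup H$ and $N_j=\ell_j/t_j-z_j$ on $U$. For large $n$, these values are also allowed by $E$, and $|v_j|\leq2\bar s_j|z_j|$ on $H$. Changing variables from $(v_{S\cup H},N_U)$ to $\xi$ and integrating over $N_{S\cup H}$ and $t_U$, we find for all Borel sets $Y'\subseteq Y$ that
$$
\P(\xi\in Y')\gtrsim\int_{Y'}\prod_{j\in H}z_j^{-2}\,dz\geq T^{-2}\mu_p(Y').
$$

If a valid set $K$ has $\mu_p(K)\leq\mu_p(Y)/2$, then $Y'=Y\setminus K$ gives $\alpha\gtrsim T^{-1}\log^{k-1}(3T)$. Take $T=c_3\alpha^{-1}\log^{k-1}(3/\alpha)$. For $\alpha$ below some $\alpha_1$ depending on $c_3$, we have $T\geq2^{k+1}$ and $\log(3T)\geq\frac12\log(3/\alpha)$. The inequality then reads $c_3\gtrsim1$, which is false if $c_3$ is a sufficiently small constant. Hence, for $\alpha\leq\alpha_1$ and large $n$, every valid set has volume at least $\mu_p(Y)/2\gtrsim\alpha^{-1}\log^{2k-2}(3/\alpha)$. For $\alpha_1<\alpha\leq1/2$, use $V_\alpha\geq V_{1/2}$ and Corollary~\ref{cor:rates}(b).
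\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
(a) Call a path to $j$ optimal if it attains the maximum defining $\zeta_j$. Give an optimal path the value $1$ if $\gamma_{i_0}/2=\zeta_j$, and the value $\min\{x_{i_l}:\gamma_{i_l}=\zeta_j\}$ otherwise. Let $f_j(x)\geq1$ be the largest value of an optimal path to $j$.

Fix $\alpha$. Admissible vectors lie in $[1,1/\alpha]^p$. For large $n$, comparisons between terms with different powers of $n$ in Lemma~\ref{lem:scales}(c) are therefore decided by these powers alone, and
$$
1\vee s_j(x)\asymp n^{\zeta_j}f_j(x),\qquad j\in\Pen,
$$
with constants that do not depend on $x$ or $\alpha$. Outside $\Pen$, we have $s_j(x)=0$.

For $u\geq0$, let $I_u=\{i\in\Pen:\log x_i>u\}$. By \eqref{eq:witness}, $\log f_j(x)>u$ holds if and only if $j\in F(I_u)$. Also $F(\varnothing)=\varnothing$ by the definition of $\zeta_j$. Consequently, for admissible $x$,
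$$
\sum_{j\in\Pen}\log f_j(x)=\int_0^\infty|F(I_u)|\,du\leq\kappa\int_0^\infty|I_u|\,du\leq\kappa\log(1/\alpha).
$$
Equality holds throughout if $I$ attains the maximum defining $\kappa$, $x_i=\alpha^{-1/|I|}$ on $I$, and $x_i=1$ elsewhere. Hence $W_\alpha(I_p)\asymp\alpha^{-\kappa}n^{-p/2+\sum_{j\in\Pen}\zeta_j}$, and the claim follows from Theorem~\ref{thm:main}.

\smallskip

(b) Suppose that $\kappa>0$ and let $I$ be a maximizer. Every $i\in I$ lies on a path satisfying \eqref{eq:witness} for some $j\in F(I)$ with $\gamma_i=\zeta_j$. Otherwise we could remove $i$ from $I$ without changing $F(I)$, contradicting either maximality or $F(\varnothing)=\varnothing$. The initial segment of this path up to $i$ shows that $\zeta_i\geq\gamma_i$. As $\zeta_i\leq\gamma_i$ always holds, $\zeta_i=\zeta_j$, and the same segment shows that $i\in F(I)$. So $I\subseteq F(I)$. An index $j$ with the largest $\gamma_j$ has $\zeta_j=\gamma_j/2$ and cannot belong to $F(I)$. Thus $1\leq|I|\leq|F(I)|\leq p-1$.

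Conversely, uniform tuning with $\lambda_j=n^{0.2}$ gives $\kappa=0$. Given $1\leq h\leq m\leq p-1$, let $C^{-1}$ have unit diagonal, entries $1/3$ in positions $(i,i+1)$ and $(i+1,i)$ for $i\leq m$, and zeros elsewhere. This matrix is positive definite by diagonal dominance. Take $\gamma_1=0.4$, $\gamma_2=\dots=\gamma_{h+1}=0.1$, and $\gamma_j=0.2$ for all remaining $j$. Then $\zeta_1=0.2$ and $\zeta_j=0.1$ for $j\geq2$, and every path satisfying \eqref{eq:witness} starts at vertex $1$. Hence $F(I)=\{2,\dots,m+1\}$ if $I\supseteq\{2,\dots,h+1\}$, and $F(I)\subseteq I$ otherwise. This gives $\kappa=m/h$. By Theorem~6 of \citet{AS23}, model selection is consistent if $\lambda^*/n\to0$, $\lambda_j\to\infty$ and $\sqrt n\lambda_j/\lambda^*\to\infty$ for all $j$. These conditions hold in all our examples.

\smallskip

(c) For admissible $x$, Lemma~\ref{lem:scales}(a) gives $1\vee s_j(x)\leq(1\vee s_j)/\alpha$. For an index with $\ell_j=\ell^*$, Lemma~\ref{lem:scales}(b) gives $1\vee s_j(x)=1\vee\sqrt{\ell^*}$ for every $x$. Hence $W_\alpha(I_p)\leq\alpha^{-(p-1)}W_{1/2}(I_p)$, and Theorem~\ref{thm:main} completes the proof.
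\end{proof}

\end{document}
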